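# Sharp Error Bound Results for Generalized Nash Equilibrium Problems and their Algorithmic Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreves, Facchinei, Fischer, and Herrich proved a local error bound for the KKT system of a Generalized Nash Equilibrium Problem. They assumed that every active constraint has a positive multiplier for some player and that a reduced Jacobian is nonsingular. We determine the weakest condition on the KKT point, its Jacobian, and the sharing structure of the constraints that guarantees such a bound, both for their smooth residual and for the natural residual. For an individual game, we show that the natural residual is an error bound if and only if it is one on finitely many explicit polyhedral cones. For games with polyhedral private constraints and one shared constraint, a sign condition on the Jacobian then yields this bound without any assumption on the multipliers, even where the piecewise error bound fails. Local quadratic convergence of Newton-type methods follows.

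**Keywords.** Generalized Nash Equilibrium Problem, local error bound, shared constraints, nonisolated solutions, LP-Newton method

## 1 Introduction

In a Generalized Nash Equilibrium Problem (GNEP), each player $\nu=1,\dots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$ so as to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0, \tag{1}$$

where $x^{-\nu}$ collects the variables of the other players. All functions are defined on $\mathbb R^n$, $n=\sum_\nu n_\nu$, and have locally Lipschitz second derivatives. We stack the constraints into $g:\mathbb R^n\to\mathbb R^m$ and put $\mathcal J:=\{1,\dots,m\}$. Indices $i,j$ with $g_i\equiv g_j$ are called *copies* of one constraint. Let

$$E(x):=\operatorname{blockdiag}\big(\nabla_{x^\nu}g^\nu(x)\big)_{\nu=1}^N,\qquad F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N+E(x)\lambda .$$

With slack variables $w$ and $z=(x,\lambda,w)$, the players' Karush-Kuhn-Tucker (KKT) conditions read

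$$\Phi(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\end{pmatrix}=0,\qquad z\in\Gamma:=\{z\mid\min\{\lambda,w\}=0\}. \tag{2}$$

Let $S$ be the solution set of (2), fix $z^*\in S$, and put $\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+$. The smooth residual is $H(z):=(\Phi(z),w\circ\lambda)$, where $\circ$ is the componentwise product. The natural residual is $H_{\min}(z):=(\Phi(z),\min\{\lambda,w\})$. We ask when there are $\delta,\ell>0$ with

$$\operatorname{dist}[z,S]\le\ell\|H(z)\|\qquad\text{for all }z\in\mathcal B(z^*,\delta)\cap\Omega, \tag{3}$$

or with

$$\operatorname{dist}[z,S]\le\ell\|H_{\min}(z)\|\qquad\text{for all }z\in\mathcal B(z^*,\delta). \tag{4}$$

The difficulty is that shared constraints typically make the solutions nonisolated. The early bounds in [8] required strict complementarity. Dreves, Facchinei, Fischer, and Herrich [6, Theorem 1] proved (3) whenever some set $\alpha$, containing exactly one copy of each active constraint, satisfies

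$$\lambda^*_\alpha>0\quad\text{and}\quad\begin{pmatrix}J_xF(x^*,\lambda^*)&E_\alpha(x^*)\\ Jg_\alpha(x^*)&0\end{pmatrix}\text{ is nonsingular}. \tag{5}$$

Izmailov and Solodov [16] derived more general bounds from results on complementarity constraints; see also [5, 17]. The main sufficient conditions for (4) now available are of three kinds.

The first kind treats every branch of the complementarity condition separately. Fischer, Herrich, Izmailov, and Solodov [9] work with this *piecewise error bound* and obtain it for GNEPs from a relaxed constant rank condition.

The second kind makes $x^*$ isolated. It includes noncriticality of the multiplier [15] and the isolated calmness and semistability conditions of [4, 21].

The third kind is directional. Its prototype is Gfrerer's first-order sufficient condition for metric subregularity [10, 11], with refinements in [1, 2, 12]. Gfrerer [10] also showed that his condition is sharp under arbitrary smooth perturbations with zero derivative. Such perturbations, however, destroy two features of (2): the system is affine in $\lambda$, and copies of a constraint coincide.

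This paper takes both features into account and makes three contributions.

- For every game, (4) holds if and only if it holds on finitely many *critical* polyhedral cones (Theorem 1). Consequently, the constant rank condition of [9] is needed only for these cones.
- The absence of critical cones is necessary and sufficient for (4) to hold in all games with the same KKT point, Jacobian, and sharing structure (Theorem 2). For (3), the corresponding necessary and sufficient condition is an alternative that can be tested by linear programming (Theorem 3). These are the weakest possible replacements of (5) in terms of these data.
- For polyhedral private constraints and one shared constraint, a sign condition on the Jacobian gives (4) with no constraint qualification and no assumption on the multipliers (Theorem 4). Example 2 is such a game in which the piecewise error bound, noncriticality, and Gfrerer's first-order condition all fail.

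Several ideas are borrowed. Testing only directions that solve the linearized system, and proving sharpness by perturbation, go back to [10]. Keeping a well-behaved subsystem as a side constraint appears in [12]. Our treatment of directions that change only the multipliers follows the theory of noncritical multipliers [15].

Section 2 contains the general results, Section 3 treats one shared constraint, and Section 4 draws algorithmic consequences. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(z,\delta)$ for a closed ball. We often use Hoffman's lemma [14]: the distance of a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its violation of the system, and the constant depends only on the coefficient matrix.

## 2 Sharp error bound results for the KKT system

Put $M:=J_xF(x^*,\lambda^*)$, $E:=E(x^*)$, $G:=Jg(x^*)$, and $A:=J\Phi(z^*)$. Subscripts select columns of $E$ and rows of $G$. For a direction $d=(\xi,\eta,\omega)$ we have

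$$Ad=(M\xi+E\eta,\ G\xi+\omega).$$

Since $\Phi$ is affine in $(\lambda,w)$, the remainder $R(z):=\Phi(z)-A(z-z^*)$ satisfies

$$JR(z^*)=0\qquad\text{and}\qquad R(x^*,\lambda,w)=0\ \text{ for all }\lambda,w. \tag{6}$$

We describe the sharing structure by a subspace $V\subseteq\mathbb R^m$. Call $V$ *admissible* if $g(x)-g(x^*)-G(x-x^*)\in V$ for all $x$ near $x^*$. The subspace

$$V_{\rm rep}:=\{v\in\mathbb R^m\mid v_i=v_j\text{ whenever }g_i\equiv g_j\}$$

is always admissible and corresponds to the setting of [6]. Smaller subspaces can also record that a constraint is affine, or is a linear combination of others. We fix an admissible $V$ and put $W:=\mathbb R^n\times V$. Then $R(z)\in W$ near $z^*$.

Split $\mathcal J$ into

$$I_+:=\{i\mid\lambda_i^*>0\},\qquad I_<:=\{i\mid w_i^*>0\},\qquad I_0:=\{i\mid\lambda_i^*=w_i^*=0\}.$$

A *pattern* is a pair $\pi=(\beta,\gamma)$ of disjoint subsets of $\mathcal J$ with $\beta\supseteq I_+$ and $\gamma\supseteq I_<$. It lists the multipliers and the slacks that are positive at a nearby point. Define

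$$K_\pi:=\{d\mid Ad\in W,\ \omega_\beta=0,\ \eta_\gamma=0,\ \min\{\eta_i,\omega_i\}=0\text{ for }i\notin\beta\cup\gamma\},$$

$$K:=K_{(I_+,I_<)},\qquad P_\pi:=\{d\in K\mid\eta_i=0\text{ for }i\notin\beta,\ \ \omega_i=0\text{ for }i\notin\gamma\}.$$

Each $P_\pi$ is a convex polyhedral cone, and each $K_\pi$ is a finite union of such cones. We call $\pi$

- *attained* if some $d\in P_\pi$ has $\eta_i>0$ for all $i\in\beta\cap I_0$ and $\omega_i>0$ for all $i\in\gamma\cap I_0$;
- *singular* if it is attained and $AK_\pi\ne W$;
- *critical* if it is singular and some $d\in P_\pi$ satisfies $Ad=0$ and $\xi\ne0$.

**Assumption 1.** No pattern is critical.

This assumption depends only on $z^*$, $A$, and $V$. It can be decided by finitely many polyhedral computations, although their number may be exponential in $|I_0|$.

**Example 1.** Three players share the constraint $x_1+x_2+x_3\le0$ and minimize

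$$\tfrac12(x_1-1)^2,\qquad \tfrac12x_2^2+(x_1+x_1^2+2x_3)x_2,\qquad \tfrac12x_3^2 .$$

Take $x^*=0$, $\lambda^*=(1,0,0)$, and $V=V_{\rm rep}$. The only candidate in (5) is $\alpha=\{1\}$, and its matrix is singular. On the other hand, $K=\{d\mid\omega=0,\ \eta_2,\eta_3\ge0\}$ lies in $K_\pi$ for every attained $\pi$. For $\omega=0$, the equation $Ad=(a_1,a_2,a_3,b,b,b)$ can be solved for $(\xi,\eta_1)$ as soon as $\eta_2-\eta_3=a_2-a_3-b$. Hence $AK=W$, no pattern is singular, and Assumption 1 holds. □

### 2.1 Reduction to the critical patterns

Let $D:=\{z\in\Gamma\mid A(z-z^*)\in W\}$. For $z\in D$ put $\pi(z):=(\{i\mid\lambda_i>0\},\{i\mid w_i>0\})$. Let $\rho(z)$ be the smallest positive entry of $(\lambda,w)$, or $+\infty$ if there is none.

**Lemma 1.** *There are $\delta_0,c_0>0$ such that the following holds with $\mathcal B_0:=\mathcal B(z^*,\delta_0)$.*

*(a) $D\cap\mathcal B_0=(z^*+K)\cap\mathcal B_0$, and $\Phi$ maps this set into $W$.*

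*(b) If $z\in D\cap\mathcal B_0$, then $\pi(z)$ is an attained pattern and $z-z^*\in P_{\pi(z)}$. For $\|e\|<\rho(z)$, we have $z+e\in D$ if and only if $e\in K_{\pi(z)}$.*

*(c) For each $z\in\mathcal B_0$ there is $z'\in D$ with $\|z'-z^*\|\le\|z-z^*\|$ and $\|z'-z\|\le c_0\|H_{\min}(z)\|$.*

*Proof.* Choose $\delta_0$ so that on $\mathcal B_0$ we have $R(z)\in W$, $\lambda_i>|w_i|$ for $i\in I_+$, and $w_i>|\lambda_i|$ for $i\in I_<$. For $z=z^*+d\in\mathcal B_0$, the number $\min\{\lambda_i,w_i\}$ equals $\omega_i$ on $I_+$, $\eta_i$ on $I_<$, and $\min\{\eta_i,\omega_i\}$ on $I_0$. This gives (a) and the first statement of (b).

If $\|e\|<\rho(z)$, the positive entries of $(\lambda,w)$ remain positive in $z+e$. The conditions for $z+e\in D$ are then exactly those defining $K_{\pi(z)}$.

For (c), let $\beta:=\{i\mid\lambda_i>w_i\}$, $\gamma:=\mathcal J\setminus\beta$, and $\pi:=(\beta,\gamma)$. The cone $P_\pi$ is described by

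$$Ad\in W,\quad\omega_\beta=0,\quad\eta_\gamma=0,\quad\eta_{\beta\cap I_0}\ge0,\quad\omega_{\gamma\cap I_0}\ge0 .$$

The vector $d=z-z^*$ violates each of these conditions by at most $\|H_{\min}(z)\|$. For the first one, this follows from $Ad=\Phi(z)-R(z)$. Let $\bar d$ be the projection of $d$ onto $P_\pi$. Then $\|\bar d\|\le\|d\|$, and Hoffman's lemma shows that $z':=z^*+\bar d$ is as required. One constant $c_0$ serves for the finitely many patterns. □

**Theorem 1.** *The error bound (4) holds if and only if there are $\delta,\ell>0$ such that, for every critical pattern $\pi$,*

$$\operatorname{dist}[z,S]\le\ell\|\Phi(z)\|\qquad\text{for all }z\in(z^*+P_\pi)\cap\mathcal B(z^*,\delta). \tag{7}$$

*In particular, Assumption 1 implies (4).*

*Proof.* Necessity follows from Lemma 1(a), since $\|H_{\min}\|=\|\Phi\|$ on $\Gamma$. For sufficiency, part a) fixes constants, part b) extends (7) to all singular patterns, part c) extends it to $D$, and part d) gives (4).

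a) By Hoffman's lemma there is $\kappa>0$ with two properties. First,

$$\operatorname{dist}[d,P_\pi\cap\ker A]\le\kappa\|Ad\|\qquad\text{for all }\pi\text{ and all }d\in P_\pi. \tag{8}$$

Second, if $AK_\pi=W$ and $y\in W$, then

$$Ae=y\ \text{ and }\ \|e\|\le\kappa\|y\|\qquad\text{for some }e\in K_\pi. \tag{9}$$

To see (9), choose a convex polyhedral piece of $K_\pi$ whose image contains $y$, and estimate the distance from the origin to the solutions of $Ae=y$ in that piece.

By (6), we can choose $0<\delta_1\le\min\{\delta_0,\delta\}$ so that $R$ has Lipschitz constant $1/(2\kappa)$ on $\mathcal B(z^*,\delta_1)$.

b) Let $\pi$ be singular but not critical, and let $z=z^*+d$ with $d\in P_\pi$ and $\|d\|\le\delta_1$. Let $\bar d$ be the projection of $d$ onto $P_\pi\cap\ker A$. Then $\|\bar d\|\le\delta_1$, and $\bar\xi=0$ because $\pi$ is not critical. Thus $R(z^*+\bar d)=0$ by (6), and $z^*+\bar d\in S$. By (8),

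$$\|d-\bar d\|\le\kappa\|\Phi(z)\|+\kappa\|R(z)-R(z^*+\bar d)\|\le\kappa\|\Phi(z)\|+\tfrac12\|d-\bar d\|.$$

Hence (7) holds for every singular pattern, with radius $\delta_1$ and constant $\ell_1:=\max\{\ell,3\kappa\}$.

c) We use a penalization argument of Ekeland type. Let $z\in D\cap\mathcal B(z^*,\delta_1/3)$, and let $\hat z$ minimize the coercive function

$$\varphi(u):=\|u-z\|+3\kappa\|\Phi(u)\|$$

over the closed set $D$. From $\varphi(\hat z)\le\varphi(z^*)$ we get $\|\hat z-z^*\|\le2\delta_1/3$. We claim that

$$\operatorname{dist}[\hat z,S]\le\ell_1\|\Phi(\hat z)\|. \tag{10}$$

If $\pi(\hat z)$ is singular, this follows from b) and Lemma 1(b).

Otherwise $AK_{\pi(\hat z)}=W$. Since $y:=\Phi(\hat z)\in W$, (9) gives $e\in K_{\pi(\hat z)}$ with $Ae=-y$ and $\|e\|\le\kappa\|y\|$. For small $t>0$, Lemma 1(b) shows that $\hat z+te\in D$, and

$$\|\Phi(\hat z+te)\|=\|(1-t)y+R(\hat z+te)-R(\hat z)\|\le(1-t/2)\|y\|.$$

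Therefore $\varphi(\hat z+te)\le\varphi(\hat z)-t\kappa\|y\|/2$. Minimality forces $y=0$, so $\hat z\in S$ and (10) holds again.

Now (10) and $\varphi(\hat z)\le\varphi(z)$ give

$$\operatorname{dist}[z,S]\le\|z-\hat z\|+\ell_1\|\Phi(\hat z)\|\le\frac{\ell_1}{3\kappa}\varphi(\hat z)\le\ell_1\|\Phi(z)\|.$$

d) Let $z\in\mathcal B(z^*,\delta_1/3)$ be arbitrary, and take $z'$ from Lemma 1(c). If $L$ is a Lipschitz constant of $\Phi$ on $\mathcal B_0$, then c) yields

$$\operatorname{dist}[z,S]\le\|z-z'\|+\ell_1\|\Phi(z')\|\le\big(c_0+\ell_1(1+Lc_0)\big)\|H_{\min}(z)\|.\qquad\square$$

Since $\|H\|=\|\Phi\|$ on $\Gamma$, Theorem 1 also shows that (3) implies (4).

The next result weakens the constant rank condition of [9], which is imposed on all branches.

**Corollary 1.** *Suppose that, for each critical pattern $(\beta,\gamma)$ and each pattern $(\beta',\gamma')$ with $\beta'\subseteq\beta$ and $\gamma'\subseteq\gamma$, the matrix*

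$$\begin{pmatrix}J_xF(x,\lambda)&E_{\beta'}(x)\\ Jg_{\mathcal J\setminus\gamma'}(x)&0\end{pmatrix}$$

*has constant rank near $(x^*,\lambda^*)$. Then (4) holds.*

*Proof.* For a critical $\pi=(\beta,\gamma)$, consider the system

$$F(x,\lambda)=0,\quad\lambda_{\mathcal J\setminus\beta}=0,\quad g_{\mathcal J\setminus\gamma}(x)=0,\quad\lambda_\beta\ge0,\quad g_\gamma(x)\le0 .$$

By hypothesis, the gradients of its equations, together with those of any subset of its active inequalities, have constant rank near $(x^*,\lambda^*)$. For functions with locally Lipschitz gradients, this implies that the distance to the solution set is locally bounded by a multiple of the violation [18].

If $z\in z^*+P_\pi$ is near $z^*$, then $(x,\lambda)$ violates the system by $O(\|\Phi(z)\|)$. A nearest solution $(\bar x,\bar\lambda)$ gives the point $(\bar x,\bar\lambda,-g(\bar x))\in S$, at distance $O(\|\Phi(z)\|)$ from $z$. Thus (7) holds. □

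We can also remove the positivity requirement from (5). When every active constraint has a copy in $I_+$, the following hypothesis is exactly (5).

**Corollary 2.** *Let $\alpha\subseteq I_+$ contain exactly one copy of each constraint occurring in $I_+$. Suppose that the determinants*

$$\Delta_{\alpha'}:=\det\begin{pmatrix}M&E_{\alpha'}\\-G_{\alpha'}&0\end{pmatrix}$$

*have the same nonzero sign for all $\alpha'$ with $\alpha\subseteq\alpha'\subseteq I_+\cup I_0$ that contain no two copies of one constraint. Then (4) holds.*

*Proof.* Take $V=V_{\rm rep}$, a pattern $\pi=(\beta,\gamma)$, and $(a,b)\in W$. Extend $\alpha$ to a set $\alpha'\subseteq\mathcal J\setminus\gamma$ with exactly one copy of each constraint occurring in $\mathcal J\setminus\gamma$, taken from $\beta$ whenever possible. Put $\eta_i:=0$ for $i\notin\alpha'$ and $\omega:=b-G\xi\in V$. Then $d\in K_\pi$ and $Ad=(a,b)$ as soon as

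$$M\xi+E_{\alpha'}\eta_{\alpha'}=a,\qquad\omega_{\alpha'\cap\beta}=0,\qquad\min\{\eta_i,\omega_i\}=0\quad(i\in\alpha'\setminus\beta).$$

Eliminating $\xi$ and $\eta_{\alpha'\cap\beta}$ leaves a linear complementarity problem. By Schur's formula, the principal minors of its matrix are the positive numbers $\Delta_{\alpha''}/\Delta_{\alpha'\cap\beta}$ with $\alpha'\cap\beta\subseteq\alpha''\subseteq\alpha'$. Such a problem is always solvable [3, Theorem 3.3.7]. Hence no pattern is singular, and Theorem 1 applies. □

### 2.2 Assumption 1 is the weakest possible

Let $\mathcal G$ be the class of all games with the same dimensions as (1) for which $z^*$ solves the KKT system, $J\Phi(z^*)=A$, and $V$ is admissible.

**Theorem 2.** *The following statements are equivalent.*

*(a) Assumption 1 holds.*

*(b) Every game in $\mathcal G$ satisfies (4).*

*(c) Every game in $\mathcal G$ with polynomial objectives of degree at most 4 and polynomial constraints of degree at most 3 satisfies (4).*

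*(d) Every $C^\infty$ game in $\mathcal G$ satisfies $\operatorname{dist}[z,S]\le\ell\|H_{\min}(z)\|^r$ near $z^*$ for some $\ell,r>0$.*

*Proof.* All games in $\mathcal G$ have the same critical patterns, so (a) implies (b) by Theorem 1. Clearly (b) implies (c) and (d). Now let $\pi$ be critical. We construct games that violate (c) and (d).

a) *Preparations.* Translate so that $x^*=0$. Choose $d\in P_\pi\cap\ker A$ with $\|\xi\|=1$, a vector $d'\in P_\pi$ that attains $\pi$, and $y=(a,b)\in W\setminus AK_\pi$. Write $Ad'=(a',b')$ and $\tau(x):=\xi^\top x$.

Let $h:\mathbb R^n\to V$ and $p:\mathbb R^n\to\mathbb R$ be smooth, with $h(x)=O(\|x\|^2)$ and $p(x)=O(\|x\|^3)$ at the origin. Define a game by

$$\tilde g(x):=-w^*+Gx+h(x),$$

$$\tilde\theta_\nu(x):=(x^\nu)^\top\Big(\tfrac12M_{\nu\nu}x^\nu+\sum_{\mu\ne\nu}M_{\nu\mu}x^\mu-(E\lambda^*)^\nu\Big)+p(x)-(\lambda^{*,\nu})^\top h^\nu(x).$$

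The diagonal blocks $M_{\nu\nu}$ are Hessians and hence symmetric. With $E_h(x):=\operatorname{blockdiag}(\nabla_{x^\nu}h^\nu(x))$ we therefore obtain

$$\tilde\Phi(z)=A(z-z^*)+\tilde R(z),\qquad\tilde R(z)=\begin{pmatrix}\nabla p(x)+E_h(x)(\lambda-\lambda^*)\\h(x)\end{pmatrix}. \tag{11}$$

This game belongs to $\mathcal G$. Its solution set $\tilde S$ lies in $D$, because $\tilde R$ takes values in $W$.

b) *A polynomial game.* Consider the curve

$$z(t):=z^*+td+t^2\big(d'-(\xi^\top\xi')\,d\big).$$

Its $x$-part satisfies $\tau(x(t))=t$. For small $t>0$, the vector $z(t)-z^*$ is a positive multiple of $d$ plus $t^2d'$. Hence $z(t)\in D$, $\pi(z(t))=\pi$, and $\rho(z(t))\ge ct^2$ for some $c>0$. Put

$$h(x):=-\tau(x)^2b'-\tau(x)^3b,\qquad v(t):=-t^2a'-t^3a-E_h(x(t))(\lambda(t)-\lambda^*).$$

Then $v$ is a polynomial with $v(t)=O(t^2)$. Writing $\tau=\tau(x)$, define the polynomial

$$p_0(x):=\int_0^{\tau}v(s)^\top\dot x(s)\,ds+v(\tau)^\top\big(x-x(\tau)\big).$$

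It is $O(\|x\|^3)$, and

$$\nabla p_0(x)=v(\tau)+\big[\dot v(\tau)^\top(x-x(\tau))\big]\xi .$$

Thus $\nabla p_0(x(t))=v(t)$. Let $p$ consist of the terms of $p_0$ of degrees 3 and 4. Then $\nabla p(x(t))=v(t)+O(t^4)$, the game has the degrees required in (c), and (11) gives

$$\tilde\Phi(z(t))=-t^3y+O(t^4).$$

Suppose that this game satisfies (4). Then there are solutions $z(t)+e(t)\in\tilde S$ with $e(t)=O(t^3)$. By Lemma 1(b), $e(t)\in K_\pi$ for small $t>0$. Since $J\tilde R(z^*)=0$,

$$Ae(t)=-\tilde\Phi(z(t))-\big[\tilde R(z(t)+e(t))-\tilde R(z(t))\big]=t^3y+O(t^4).$$

The cone $AK_\pi$ is closed, being a finite union of polyhedral cones. Dividing by $t^3$ and letting $t\downarrow0$ gives $y\in AK_\pi$, a contradiction. So (c) fails.

c) *A smooth game.* Let $\chi\in C^\infty(\mathbb R)$ equal 1 on $[3/4,5/4]$ and vanish outside $[1/2,3/2]$. The functions $\chi_k(x):=\chi(4^k\tau(x))$, $k\ge1$, have disjoint supports. Put

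$$\varepsilon_k:=\exp(-k^2),\qquad(a_k,b_k):=-\varepsilon_kAd'-\varepsilon_k^k\,y\in W,$$

$$h(x):=\sum_k\chi_k(x)b_k,\qquad p(x):=\sum_k\chi_k(x)\,a_k^\top x.$$

Since $\sum_k4^{kj}\varepsilon_k<\infty$ for every $j$, both functions are $C^\infty$, and all their derivatives vanish at the origin.

Let $z^k:=z^*+4^{-k}d+\varepsilon_kd'$. For some $c>0$ and all large $k$ we have $z^k\in D$, $\pi(z^k)=\pi$, and $\rho(z^k)\ge c\varepsilon_k$. Moreover, $\chi_k=1$ on the open ball of radius $c\varepsilon_k$ about $z^k$. On that ball, (11) becomes

$$\tilde\Phi(z)=A(z-z^k)-\varepsilon_k^k\,y.$$

By Lemma 1(b), a solution in this ball would give $y\in AK_\pi$. Hence $\operatorname{dist}[z^k,\tilde S]\ge c\varepsilon_k$, while the natural residual at $z^k$ has norm $\varepsilon_k^k\|y\|$. So (d) fails. □

It follows that every sufficient condition for (4) that uses only $z^*$, $A$, and $V$ implies Assumption 1. This applies to (5), the piecewise Mangasarian-Fromovitz condition, noncriticality, and Gfrerer's first-order condition.

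Assumption 1 is not necessary for an individual game. For instance, (4) always holds for quadratic objectives and affine constraints [19]. For an individual game, the exact requirement is (7).

### 2.3 The smooth residual

For the bound (3) studied in [6], the answer involves only one convex polyhedral cone,

$$\hat K:=\{d\mid Ad\in W,\ \omega_{I_+}=0,\ \eta_{I_<}=0,\ \eta_{I_0}\ge0,\ \omega_{I_0}\ge0\}\supseteq K.$$

**Theorem 3.** *Every game in $\mathcal G$ satisfies (3) if and only if at least one of the following conditions holds.*

*(i) Every $d\in\hat K\cap\ker A$ has $\xi=0$.*

*(ii) Every $d\in\hat K$ has $\omega_{I_0}=0$, and $A\hat K=W$.*

*Proof.* a) *Sufficiency.* Under (i), no pattern is critical. Under (ii), $K=\hat K$, and each attained pattern $\pi$ has $\gamma=I_<$. Hence $K_\pi\supseteq\hat K$, and no pattern is singular. In both cases Theorem 1 gives (4). It remains to show that $\|H_{\min}(z)\|=O(\|H(z)\|)$ for $z\in\Omega$ near $z^*$.

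For $i\notin I_0$, we have $\min\{\lambda_i,w_i\}=O(\lambda_iw_i)$. Consequently $d:=z-z^*$ violates the conditions defining $\hat K$ by $O(\|H(z)\|)$. Under (ii), Hoffman's lemma gives

$$\|w_{I_0}\|\le\operatorname{dist}[d,\hat K]=O(\|H(z)\|).$$

Under (i), note that $\|R(z)\|=o(\|\xi\|)$ as $z\to z^*$, by (6). Hoffman's lemma now gives

$$\|\xi\|\le\operatorname{dist}[d,\hat K\cap\ker A]=O(\|H(z)\|+\|Ad\|)=O(\|H(z)\|)+o(\|\xi\|).$$

Thus $\|\xi\|=O(\|H(z)\|)$. For $i\in I_0$ it follows that $w_i\le|g_i(x)+w_i|+|g_i(x)|=O(\|H(z)\|)$.

b) *Necessity.* Suppose that every game in $\mathcal G$ satisfies (3), and hence (4). Then Assumption 1 holds by Theorem 2.

If $d\in\hat K\cap\ker A$, then $z^*+td\in\Omega$ and $H(z^*+td)=o(t)$ for small $t>0$. By (3) there are solutions $z^*+td+o(t)$. Their complementarity forces $\min\{\eta_i,\omega_i\}=0$ on $I_0$. Therefore

$$\hat K\cap\ker A\subseteq K. \tag{12}$$

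Suppose that (i) fails, and take $d\in\hat K\cap\ker A$ with $\xi\ne0$. For small $t>0$, the pattern $\pi:=\pi(z^*+td)$ is attained and $d\in P_\pi$. As $\pi$ is not critical, $AK_\pi=W$. For each $e\in K_\pi$, Lemma 1 gives $td+se\in K$ for small $s>0$. Since $Ad=0$, we conclude that $A\hat K=W$.

Finally, suppose that some $e\in\hat K$ has a positive $\omega_i$-component with $i\in I_0$. Increasing its $\eta_i$-component keeps $e$ in $\hat K$, so we may assume that both are positive. Choose $e'\in\hat K$ with $Ae'=-Ae$. Then $e+e'$ lies in $\hat K\cap\ker A$ but not in $K$, contradicting (12). Thus (ii) holds. □

Both conditions can be tested by linear programming. For $V=V_{\rm rep}$, the relation $Ad\in W$ just means $\omega\in V$. The first part of (ii) then says that each active constraint has a positive multiplier for some player. Given this, the second part says that

$$M\xi+E\eta=a,\qquad G_\alpha\xi=b,\qquad\eta_{I_<}=0,\qquad\eta_{I_0}\ge0$$

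is solvable for all $(a,b)$, where $\alpha$ contains one copy of each active constraint. Under (5), there is even a solution with $\eta$ supported on $\alpha$. Hence Theorem 3 contains [6, Theorem 1], and Example 1 shows that it is strictly more general.

Taken separately, (i) and (ii) are of familiar types, namely noncriticality and a Mangasarian-Fromovitz condition. The point of Theorem 3 is that there is no third possibility.

## 3 An error bound for games with one shared constraint

Suppose now that the constraints of each player $\nu$ consist of affine *private* constraints on $x^\nu$ alone and of one shared constraint $s(x)\le0$. Let $u:=\nabla s(x^*)$. Let $u^{(\nu)}\in\mathbb R^n$ agree with $u$ in block $\nu$ and vanish elsewhere.

Let $\mathcal T$ be the family of nonzero subspaces of the form $\ker G_\alpha$, where $\alpha$ is a possibly empty set of private constraints active at $x^*$. For $T\in\mathcal T$, let the columns of $Z_T$ be an orthonormal basis of $T$.

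**Assumption 2.** For every $T\in\mathcal T$ we have $\det(Z_T^\top MZ_T)>0$, and the matrix $M_T^-:=Z_T(Z_T^\top MZ_T)^{-1}Z_T^\top$ satisfies

$$u^\top M_T^-u^{(\nu)}>0\qquad\text{for every }\nu\text{ with }u^{(\nu)}\not\perp T.$$

The inequality has a simple meaning in the linearized game: raising the price of the shared resource for a player who is able to react lowers its total use. Nothing is required about which multipliers are positive, and the active gradients may be linearly dependent.

**Theorem 4.** *For a game with affine private constraints and one shared constraint, Assumption 2 implies (4).*

*Proof.* Let $V$ be spanned by the vector with ones at the $N$ copies of $s$ and zeros elsewhere. This subspace is admissible. Let $\pi=(\beta,\gamma)$ be a pattern for which some $d\in P_\pi\cap\ker A$ has $\xi\ne0$. By Theorem 1, it suffices to show that $AK_\pi=W$.

a) Consider the polyhedral cone

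$$C:=\{\zeta\in\mathbb R^n\mid G_i\zeta=0\text{ for private }i\in\beta,\ \ G_i\zeta\le0\text{ for private }i\notin\beta\cup\gamma\}$$

and its lineality space $T_0:=C\cap(-C)$. For $i\notin\gamma$ we have $G_i\xi=-\omega_i=0$. Hence $0\ne\xi\in T_0$ and $T_0\in\mathcal T$. By the determinant condition, the vector

$$M\xi=-\sum_{i\in\beta}\eta_iE_i$$

is not orthogonal to $T_0$. For private $i\in\beta$, however, $E_i=G_i^\top\perp T_0$. So there is a player $\nu$ whose copy of $s$ lies in $\beta$ and for whom $u^{(\nu)}\not\perp T_0$.

b) Let $(a,b)\in W$, and let $b_0$ be the common entry of $b$ at the copies of $s$. For $r\in\mathbb R$, consider

$$a-ru^{(\nu)}-M\zeta\in N_C(\zeta), \tag{13}$$

where $N_C$ denotes the normal cone. We use Robinson's homeomorphism theorem [20]: if $\det(Z_T^\top MZ_T)>0$ for the span $T$ of every nonzero face of $C$, then $y-M\zeta\in N_C(\zeta)$ has a unique solution for each $y$, and it depends continuously on $y$. These spans belong to $\mathcal T$, so (13) has a unique, continuous solution $\zeta(r)$.

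Let $T$ be the common null space of the constraints of $C$ that are active at $\zeta(r)$. Then $T\supseteq T_0$, $\zeta(r)\in T$, and $N_C(\zeta(r))\perp T$. Therefore

$$u^\top\zeta(r)=u^\top M_T^-a-r\,u^\top M_T^-u^{(\nu)}.$$

By a) and Assumption 2, the slope is negative for each of the finitely many possible $T$. The continuous function $r\mapsto u^\top\zeta(r)$ thus tends to $\mp\infty$ as $r\to\pm\infty$. Choose $r$ with $u^\top\zeta(r)=b_0$, and write $\zeta=\zeta(r)$.

c) By (13), the vector $a-ru^{(\nu)}-M\zeta$ equals $\sum_i\eta_i'G_i^\top$, where the sum runs over private $i\notin\gamma$, and $\min\{\eta_i',-G_i\zeta\}=0$ for those $i$ that are not in $\beta$. Give $\eta'$ the entry $r$ at player $\nu$'s copy of $s$, and zeros at all remaining positions. Put $\omega':=b-G\zeta$. This vector vanishes at all copies of $s$ and equals $-G_i\zeta$ at private $i$. Hence $e:=(\zeta,\eta',\omega')$ lies in $K_\pi$, and $Ae=(a,b)$. □

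The next corollary covers aggregative games with a cap on the aggregate. Positive definite matrices need not be symmetric here.

**Corollary 3.** *In the setting of this section, let $M=Q+vu^\top$, where $Q$ is positive definite and block diagonal with respect to the players. Suppose that $M$ is positive definite, or that $v$ is a nonnegative combination of the vectors $u^{(\nu)}$. Then (4) holds.*

*Proof.* Define $Q_T^-$ in the same way as $M_T^-$. Each $T\in\mathcal T$ is a product of subspaces of the spaces $\mathbb R^{n_\nu}$, so $Q_T^-$ is block diagonal. Thus $u^\top Q_T^-u^{(\nu)}=(u^{(\nu)})^\top Q_T^-u^{(\nu)}$. This number is nonnegative, and it is positive if $u^{(\nu)}\not\perp T$. Moreover,

$$\det(Z_T^\top MZ_T)=(1+u^\top Q_T^-v)\det(Z_T^\top QZ_T),$$

so either hypothesis makes both $1+u^\top Q_T^-v$ and $\det(Z_T^\top MZ_T)$ positive. The Sherman-Morrison formula gives

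$$u^\top M_T^-u^{(\nu)}=\frac{u^\top Q_T^-u^{(\nu)}}{1+u^\top Q_T^-v}.$$

Hence Assumption 2 holds. □

For instance, take a Cournot oligopoly with $\theta_\nu(x)=f_\nu(x_\nu)-x_\nu P(\sum_\mu x_\mu)$, individual bounds, and a shared cap on $\sum_\mu x_\mu$. Here $Q_{\nu\nu}=f_\nu''-P'$ and $v_\nu=-P'-x_\nu P''$. Under Hahn's conditions [13], $f_\nu''>P'$ and $P'+x_\nu P''\le0$, the bound (4) therefore holds at *every* KKT point.

**Example 2.** Three players share $s(x)=x_1+x_2+x_3\le0$ and minimize

$$\tfrac12(x_1-1)^2,\qquad\tfrac12x_2^2,\qquad\tfrac12x_3^2+x_1^2x_3 .$$

Players 1 and 3 also have the constraints $x_1\ge0$ and $x_3\ge0$, with multipliers $\mu_1$ and $\mu_3$. Writing $\lambda$ for the multipliers of $s$, we have

$$F=(x_1-1+\lambda_1-\mu_1,\ \ x_2+\lambda_2,\ \ x_3+x_1^2+\lambda_3-\mu_3).$$

At $x^*=0$, $\lambda^*=(1,0,0)$, $\mu^*=0$, the matrix $M$ is the identity. So (4) holds by Corollary 3. The three earlier conditions fail, as follows.

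*Noncriticality.* For small $t>0$, the points $x=(t,-t,0)$, $\lambda=(1-t,t,0)$, $(\mu_1,\mu_3)=(0,t^2)$ are solutions. Thus $x^*$ is not isolated.

*The piecewise error bound.* On the branch $s(x)=0$, $\mu=0$, $x_1,x_3\ge0$, $\lambda\ge0$, the equation $F_3=0$ forces $x_1=x_3=0$. Hence $z^*$ is the only solution on this branch. Replacing $\mu_3$ by 0 in the curve above gives points of the branch with residual $t^2$ and distance at least $t$ from $z^*$. So the piecewise error bound fails, and with it the constant rank condition of [9].

*Gfrerer's first-order condition.* This condition implies metric regularity at all solutions $z\ne z^*$ near $z^*$, since normalized abnormal multipliers at such points would accumulate at a directional one. Consider the solutions $x=0$, $\lambda=(1+t,0,0)$, $(\mu_1,\mu_3)=(t,0)$ with $t>0$. Near each of them, the system perturbed to $F=(0,-\varepsilon,0)$, $\varepsilon>0$, has no solution. Indeed, complementarity gives $x_1=0$ and $x_3=-x_2\ge\varepsilon$, hence $\mu_3=0$ and $F_3>0$. The condition therefore fails, even if the copies of $s$ are merged. □

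The restriction to one shared constraint cannot simply be dropped, even when $M$ is the identity.

**Example 3.** Two players control $(x_1,y_1)$ and $(x_2,y_2)$ and minimize

$$\tfrac12(x_1-1)^2+\tfrac12y_1^2,\qquad\tfrac12(x_2-1)^2+\tfrac12y_2^2+x_1^2y_2 .$$

They share $x_1+x_2\le0$ and $y_1+y_2\le0$, with multipliers $\lambda_\nu$ and $\sigma_\nu$. Player 1 also has $y_1\ge0$, with multiplier $\mu$. The origin is a KKT point with $\lambda=(1,1)$, $\sigma=(1,0)$, $\mu=1$, and $M$ is the identity there.

Nearby solutions satisfy $y_1=y_2=0$ and $x_1^2+\sigma_2=0$, so $x_1=0$. Yet changing only $(x_1,x_2)$ to $(t,-t)$ and $\lambda$ to $(1-t,1+t)$ produces the residual $t^2$. Thus (4) fails. □

## 4 Locally fast convergent algorithms

The hybrid algorithm of [6] combines a potential reduction method with the LP-Newton method of [7]. Suppose that $JH$ is nonsingular on $\{z\mid\lambda>0,\ w>0,\ g(x)+w>0\}$ and that the centering parameters have upper limit less than 1. Then [6, Theorem 4] states that the iterates converge Q-quadratically if they have an accumulation point satisfying (5). Condition (5) enters that proof only through (3). By Theorem 3, it can be replaced by "(i) or (ii)" without changing the algorithm.

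When only (4) is available, one can keep complementarity in the subproblem. Given $z^k$ with $r_k:=\|H_{\min}(z^k)\|>0$, let $z^{k+1}$ be the $z$-part of a solution of

$$\min_{z,t}\ t\quad\text{s.t.}\quad z\in\Gamma,\quad\|\Phi(z^k)+J\Phi(z^k)(z-z^k)\|_\infty\le t\,r_k^2,\quad\|z-z^k\|_\infty\le t\,r_k. \tag{14}$$

This problem is feasible and has compact level sets, so it is solvable. It is a linear program with complementarity constraints and is more expensive than the subproblem in [6]. The convergence argument is that of [7]. What is new is the range of games to which it applies.

**Theorem 5.** *Suppose that Assumption 1 holds, or that the hypotheses of Corollary 1 or Theorem 4 are satisfied. If $z^0$ is sufficiently close to $z^*$, then the iteration (14) either stops at a point of $S$ or converges Q-quadratically to one.*

*Proof.* In each case (4) holds with some $\delta,\ell>0$. Let $L$ be a Lipschitz constant of $J\Phi$ and $H_{\min}$ on $\mathcal B(z^*,2\delta)$. If $z^k\in\mathcal B(z^*,\delta)$, then a nearest point of $S$ is feasible in (14) with $t=\max\{\ell,L\ell^2/2\}$. Hence there are constants $c_1,c_2>0$ with

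$$\|z^{k+1}-z^k\|\le c_1r_k,\qquad r_{k+1}=\|\Phi(z^{k+1})\|\le c_2r_k^2,$$

the second estimate being valid when $c_1r_k\le\delta$.

Let $z^0$ be so close to $z^*$ that $c_2r_0\le1/2$ and $\|z^0-z^*\|+2c_1r_0\le\delta$. By induction, all iterates stay in $\mathcal B(z^*,\delta)$ and satisfy $r_{k+1}\le r_k/2$. An infinite sequence of iterates therefore converges to some $\hat z\in S$, and

$$\|z^{k+1}-\hat z\|\le2c_1r_{k+1}\le2c_1c_2r_k^2\le2c_1c_2L^2\|z^k-\hat z\|^2.\qquad\square$$
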